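# Limits of disguise for data injection attacks in randomized gossip

Claude

*Autonomous unpublished manuscript*

***Abstract*—An insider in a gossip network can hide by imitating a feature of normal behavior, such as the convergence rate. We ask what it can still do if it imitates everything, so that each honest node's observations have exactly their attack-free distribution. Suppose that the honest nodes form a connected subgraph, that they see who talks to whom, and that the random schedule is unpredictable. For inputs of finite variance, we prove that such attackers, however many, must follow the protocol exactly on substitute inputs. The proof gives local tests that need no input statistics, although they may need very many runs. None of the three hypotheses can be dropped. Without them, a perfect disguise that ends in consensus still cannot change the mean square error. For Gaussian inputs with unknown mean we also bound the error of imperfect disguises that end in consensus. The bound is exact for one attacker on any tree when the divergence per run is small.**

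***Index terms*—** data injection attack, randomized gossip, stealthiness, decentralized detection, self-testing

## I. Introduction

Randomized gossip computes an average through pairwise exchanges [1]. No node sees the whole computation, so an insider can tell different stories to different neighbors. Gentz, Wai, Scaglione and Leshem [2], continued in [3], study attackers who steer the consensus while imitating the normal convergence rate. They show that local statistics gathered over many runs expose this disguise.

This paper asks whether a better disguise exists. Call an attack a *perfect disguise* if each honest node, taken alone, observes data with the attack-free law. Following the protocol on a plausible false input is one example. We show that, with a connected honest subgraph and a visible but unpredictable schedule, every perfect disguise amounts to a substitution of inputs. This holds even though an individual lie can be consistent with everything that any one node ever sees. Visibility of the schedule is an assumption beyond [2], and we prove that it cannot be omitted.

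Earlier guarantees against arbitrary insiders use other resources. For fixed linear iterations, [4], [5] require vertex connectivity that grows with the number of attackers. Reference [6] uses values relayed over two hops, and [7] switches the topology to expose zero-dynamics attacks to an observer. Robust gossip [8], [9] changes the update rule and limits the amount of corruption. We keep the update rule, relay no additional values, and allow any number of attackers.

The closest result in spirit is dynamic watermarking [10], where a secret excitation and second-moment tests force an attacker's distortion to have zero power. Here there is no secret, and the future schedule plays the role of the excitation. Certifying behavior through randomly chosen measurements is also the idea of quantum self-testing [11]. Our measure of imperfect disguise comes from [12]. That work and the recent [13] consider a single monitor, whereas our attackers face many monitors who never pool their data.

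Section II gives the model. Section III contains the tests, the counterexamples and the error bounds. Section IV evaluates two examples and concludes.

## II. Consensus Network Model

Let $G=(V,E)$ be a connected graph on $n$ nodes. Node $i$ starts from its input $x_i[0]=\gamma_i$.

**Randomized consensus protocol:**

1) In slot $t=0,1,\dots$, an edge $e[t]$ is drawn. Edge $e$ has probability $\pi_e>0$, independently of the inputs and of the past.
2) The two endpoints send each other their states.
3) Each endpoint replaces its state by the mean of that state and the value received. This gives $x[t+1]$.

Without attackers, all states converge almost surely to the mean of the inputs [1]. The sequence $(e[t])$ is the *schedule*, and a finite sequence $w$ of edges is a *word*. We write $\pi(w)$ for its probability and $W_w\gamma$ for the attack-free state after it. The mean of the inputs over a set $A$ is $\bar\gamma_A$.

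### A. Data Injection Attack

The attackers form a nonempty set $S\subsetneq V$. Let $H=V\setminus S$ and $h=|H|$, and let $\partial S$ be the set of honest neighbors of $S$. In slot $t$, an attacker may send any measurable function of all inputs, private randomness and $e[0],\dots,e[t]$. Thus the attackers know the entire past, but they neither choose nor foresee the schedule.

The *record* of an honest node consists of its input and the slot, partner and received value of each of its exchanges. Traffic is *visible* if the record also contains the schedule, and *hidden* otherwise. Traffic is visible, for example, when a public random beacon selects the edges. Values exchanged by other nodes are never visible.

Given an input law, an attack is a *perfect disguise* if each honest record has its attack-free law. Nothing is required of the joint law of two records.

To measure deviation from the protocol, consider the slots in which an attacker meets an honest node. Let $m_t$ be the attacker's message and $y_t$ the honest one. Imagine that the attackers had started from $g\in\mathbb R^S$, followed the protocol, and received the same values $y_t$. They would have sent messages $m_t(g)$, linear in $g$ and the earlier $y$'s. Define

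$$D_T=\min_{g}\sum_{t<T}\big(m_t-m_t(g)\big)^2, \tag{1}$$

where the sum runs over these slots. As a least-squares residual, $D_T$ is a quadratic form in $(m_t,y_t)_{t<T}$ with coefficients determined by the schedule.

**Fact 1** *Let $g$ attain (1), and let $x^g$ be the attack-free run with inputs $(\gamma_H,g)$ and the same schedule. Then*
$$\sum_{i\in H}|x_i[t]-x_i^g[t]|\le \tfrac12\sqrt{TD_T},\qquad t\le T.$$
*If $D_T=0$ for all $T$, a single $g$ reproduces all the honest records.*

Indeed, the real honest nodes and the imagined attackers follow the protocol up to additive errors $(m_t-m_t(g))/2$, and averaging does not increase the $\ell_1$ norm. For the last claim, the sets of exact solutions $g$ are nested nonempty affine spaces, so they stabilize.

We call an attack *compliant* if almost surely $D_T=0$ for all $T$.

**Remark 1** *A lie need not produce any local inconsistency, even with visible traffic. Let $s$ be the only attacker, on a path $j,s,a,b$, and let the schedule begin with $\{s,a\},\{a,b\},\{s,j\}$. Suppose $s$ adds $\lambda$ to its message to $j$, adopts the new state of $j$, and then behaves normally. Node $j$ sees the attack-free run with inputs $\gamma_a+2\lambda$ and $\gamma_b-\lambda$. Every other honest node sees the attack-free run with input $\gamma_j+\lambda$.*

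## III. Detection of Disguised Attacks

### A. Local tests for compliance

Suppose a lone attacker leaves an exchange with node $\ell$ holding the value $p$, and next sends $m$ to node $j$. The protocol requires $m=p$, and

$$(m-p)^2=(m^2-p^2)-2p(m-p). \tag{2}$$

Node $j$ will estimate the mean of the first term, and node $\ell$ that of the second. The exchange may erase $m$ before $\ell$ can learn it. However, $m=2x_j[t+1]-x_j[t]$, and $\ell$ can correlate $p$ with these two states in *different* runs. The attacker cannot foresee which state will be measured. The following result extends this idea to any coalition.

**Proposition 1** *Let traffic be visible and $G[H]$ connected. For each $T$ there are a horizon $T'$ and statistics $Q_i$, $i\in\partial S$, constructed from $G,\pi,S,T$ alone. Each $Q_i$ is a quadratic form in $x_i[0],\dots,x_i[T']$ with coefficients determined by the first $T'$ edges, and:*

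*(a) Without an attack, $\mathbb E\,Q_i=0$ for every fixed input vector.*

*(b) Under every attack by $S$ with square-integrable inputs and messages,*
$$\sum_{i\in\partial S}\mathbb E\,Q_i=\mathbb E\,D_T. \tag{3}$$

*Consequently, for inputs of finite variance, every perfect disguise is compliant.*

*Proof of Proposition 1.*

*Step 1: reading remote states.* Fix $i\in H$ and a spanning tree of $G[H]$ rooted at $i$. List the other honest nodes in order of nondecreasing depth. For each node $v$ in turn, write down the edges of the tree path from $v$ up to $i$. Call the resulting word $w_i$. It involves no attacker.

If $w_i$ occurs starting at slot $t$, then $i$ can recover all of $x_H[t]$ linearly from its own states. To see this, use induction along the list. When the turn of $v$ begins, $v$ is untouched, and $i$ knows the original and current states of all earlier nodes. When the turn ends, the state of $i$ is $2^{-\mathrm{depth}(v)}x_v[t]$ plus a known quantity.

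Call a random variable a *probe for $i$* if, for some $t$, it has the form
$$c(e[0],\dots,e[t-1])\,XX',$$
where $X,X'$ are among $x_i[0],\dots,x_i[t]$ and $x_j[t]$, $j\in H$. Multiply it by
$$\mathbf 1\{w_i\text{ occurs starting at slot }t\}/\pi(w_i). \tag{4}$$
Node $i$ can compute the product, which is a quadratic form in its own states. The factor (4) has mean one and is independent of the probe. So the product has the same mean as the probe, with or without an attack. It therefore suffices to construct each $Q_i$ as a finite sum of probes for $i$.

*Step 2: splitting the deviation.* If $j$ is the honest endpoint in slot $t$, then $y_t=x_j[t]$ and $m_t=2x_j[t+1]-x_j[t]$. Hence
$$D_T=\sum_{i,j\in\partial S}\ \sum_{0\le t\le t'\le T}c_{ijtt'}\,x_i[t]\,x_j[t'],$$
with coefficients depending on $e[0],\dots,e[T-1]$. The history before slot $t'$ is independent of the edges from slot $t'$ onward. We may thus replace $c_{ijtt'}$ by its conditional mean given $e[0],\dots,e[t'-1]$ without changing the expectation. Each term is then a probe for its first node $i$. Let $\Phi_i$ be the sum of the terms belonging to $i$. With or without an attack,
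$$\sum_i\mathbb E\,\Phi_i=\mathbb E\,D_T. \tag{5}$$

The attack-free mean of $\Phi_i$ for fixed inputs is a quadratic form $q_i(\gamma)$, and $\sum_iq_i=0$ by (5). If $h=1$, we are done. Otherwise we must subtract these unknown means without disturbing (5).

*Step 3: a spanning property.* Let $h\ge2$. Let $\mathcal V$ be the span of the forms $(W_w\gamma)_a(W_w\gamma)_b$, over all $a,b\in H$ and all words $w$ in $E$. We claim that $\mathcal V$ contains every quadratic form on $\mathbb R^V$.

Write $x=W_w\gamma$. Suppose $U\supseteq H$ is connected and $x_ax_b\in\mathcal V$ for all $a,b\in U$ and all $w$. Let $v\notin U$ be adjacent to $a\in U$.

- For $b\in U\setminus\{a\}$, appending $\{a,v\}$ to $w$ gives $(x_a+x_v)x_b\in\mathcal V$. So $x_vx_b\in\mathcal V$ for every $w$.
- Choose a neighbor $b$ of $a$ in $U$, and apply this conclusion to $w$ followed by $\{a,b\}$. It gives $x_v(x_a+x_b)\in\mathcal V$, so $x_vx_a\in\mathcal V$.
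- Appending $\{a,v\}$ also gives $(x_a+x_v)^2\in\mathcal V$, so $x_v^2\in\mathcal V$.

Thus $U$ can be enlarged from $H$ until it equals $V$. Taking the empty word proves the claim.

*Step 4: centering.* For $a,b\in H$, the variable
$$\mathbf 1\{\text{the schedule begins with }w\}\;x_a[|w|]\,x_b[|w|]/\pi(w)$$
is a probe for *every* honest node. Its attack-free mean is $(W_w\gamma)_a(W_w\gamma)_b$. By Step 3, these means contain a basis of all quadratic forms. Fixing one gives a linear map $q\mapsto\Psi(q)$, where $\Psi(q)$ is a linear combination of such common probes with attack-free mean $q(\gamma)$.

The variable $\Phi_i-\Psi(q_i)$ has attack-free mean zero. Also $\sum_i\Psi(q_i)=\Psi(0)=0$ identically, whatever the attackers do. Applying Step 1 to $\Phi_i-\Psi(q_i)$ proves (a) and (b).

Finally, under a perfect disguise each $Q_i$ has its attack-free law, and so has mean zero. The messages are square-integrable because they belong to honest records. Now (3) gives $\mathbb E D_T=0$ for all $T$. □

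To obtain a detector, run $K$ instances with fresh schedules and inputs in $[-1,1]$. The inputs and the attack may depend arbitrarily on earlier instances. Node $i$ does not know $S$, so it considers every set $S'$ with connected complement and $i\in\partial S'$. It raises an alarm if it receives a value outside $[-1,1]$, or if for some such set
$$\frac1K\sum_{k=1}^KQ_i^{S'}[k]>\delta .$$

**Proposition 2** *Let traffic be visible. There is $C=C(G,\pi,T)$ such that, for all $\delta>0$, each node raises an alarm in an attack-free network with probability at most $2^n e^{-K\delta^2/(2C^2)}$. Under any attack with $G[H]$ connected,*
$$P\Big(\text{no node of }\partial S\text{ raises an alarm, and }\frac1K\sum_kD_T[k]>n\delta\Big)\le e^{-K\delta^2/(2C^2)}. \tag{6}$$

*Proof of Proposition 2.* Clipping the attackers' messages to $[-1,1]$ changes nothing on the event in (6), so we may assume that all honest states lie in this interval. Let $C$ bound $|Q_i^{S'}|$ and $|D_T-\sum_iQ_i^S|$ for all such states and all admissible sets.

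Without an attack, the $Q_i^{S'}[k]$ are martingale differences by Proposition 1(a). Azuma's inequality and a union bound give the first claim. Under attack, the variables $D_T[k]-\sum_iQ_i^S[k]$ are martingale differences by (3). On the event in (6) their average exceeds $\delta$, since $|\partial S|\le n-1$. Azuma's inequality applies again. □

**Remark 2** *The constant $C$ involves $1/\pi(w_i)$ and can be enormous. For an attacker $s$ whose neighbors all lie in a small connected honest set $R$, it can at least be made local. Count only the slots whose edge touches $R$, which again form an i.i.d. schedule. Measure deviation by the sum of $(m-p)^2$ over consecutive exchanges of $s$ in the first $T$ such slots. Assign the two terms of (2) to $j$ and $\ell$, and apply Steps 1 and 2 inside $R$. Both terms vanish without an attack, so no centering is needed. The resulting tests use only the traffic touching $R$. Their constants depend only on $T$, these edges and their relative rates.*

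### B. The hypotheses cannot be dropped

**Proposition 3** *Let the inputs be i.i.d. standard normal and $S=\{s\}$. A noncompliant perfect disguise exists in each of the following cases:*

*(i) Traffic is visible and $G[H]$ is disconnected.*

*(ii) Traffic is hidden and $G$ contains a path $j,s,a,b$ on four distinct nodes.*

*(iii) Traffic is visible, $G$ is complete, $n\ge6$, and $s$ sees three slots ahead.*

*Proof of Proposition 3.* It suffices that, with positive probability, some message of $s$ differs from the outcome of its previous exchange.

(i) We use the classical simulation across a cut [14]. For each component of $G[H]$, the attacker simulates the rest of the network on the true schedule, with fresh standard normal inputs. Each component sees an attack-free run. If the first two slots join $s$ to different components, the second message is almost surely different from the outcome of the first exchange.

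(ii) Consider the words
$$u=(\{s,a\},\{a,b\},\{s,j\}),\qquad u'=(\{a,b\},\{a,b\},\{s,j\}).$$
On either word, let $m$ be the correct message to $j$, let $v$ be the common state of $a$ and $b$ at that time, and let $y=\gamma_j$. In both cases $(m,v)$ is a nondegenerate Gaussian pair independent of $y$. Let $f$ and $f'$ be its two densities, multiplied by $\pi(u)$ and $\pi(u')$ respectively. Let $\chi$ be the indicator of $[-1,1]^3$. The attacker deviates only in slot 2, as follows.

- If the schedule begins with $u$, it sends $m-2y$ with probability $\epsilon\chi(m,v,y)/f(m,v)$.
- If it begins with $u'$, it sends $m+2y$ with probability $\epsilon\chi(m+2y,v,y)/f'(m,v)$.

These are probabilities for small $\epsilon>0$. The attacker then adopts the new state of $j$ and follows the protocol. The deviation on $u$ is noncompliant.

Let $\tilde m$ be the value sent and $\varphi$ the standard normal density. The attack changes the weighted density of $(\tilde m,v,y)$ by $+\Delta$ on $u$ and by $-\Delta$ on $u'$, where
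$$\Delta(\tilde m,v,y)=\epsilon\varphi(y)\big[\chi(\tilde m+2y,v,y)-\chi(\tilde m,v,y)\big].$$
On both words, the record of $j$ is the same function of $(\tilde m,v,y)$, the inputs off the path and the later schedule. The last two are independent of the rest. The changes therefore cancel, and the record of $j$ keeps its law.

Every other honest record depends on $y$ and $\tilde m$ only through $z=\tilde m+y$. On $u$, condition on all inputs except $y$. The attack replaces $z=m+y$ by $m-y$ with a probability that is even in $y$, so the law of $z$ is unchanged.

On $u'$, no honest node has seen $m=\gamma_s$ before slot 2. Condition on all inputs except $y$ and $\gamma_s$, which fixes $v$. The change in the density of $z$ is proportional to
$$\int\Delta(z-y,v,y)\,dy=\epsilon\int\varphi(y)\big[\chi(z+y,v,y)-\chi(z-y,v,y)\big]dy .$$
This vanishes because the integrand is odd.

(iii) Label five honest nodes $1,\dots,5$. The attacker deviates only if the schedule begins with
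$$\{s,1\},\{1,2\},\{s,3\},\{s,4\},\{s,3\},\{4,5\},$$
which it knows in slot 2. Let $p$ be the correct message in that slot, and $x^*$ the attack-free state after the word. Adding $(2,-1,-\frac32,\frac12)$ to $(\gamma_1,\gamma_2,\gamma_4,\gamma_5)$ raises $p$ by one and fixes $(\gamma_3,x^*)$. So the conditional Gaussian law of $p$ given $(\gamma_3,x^*)$ is nondegenerate.

The attacker sends node 3 a fresh sample $\tilde p$ from this law, and sends node 4 its attack-free message. It then sends node 3 the value that brings it to $x_3^*$, and continues normally from $x_s^*$. Only the record of node 3 changes. That record is the same function of $(\gamma_3,\tilde p,x^*)$ and the schedule as it would have been of $(\gamma_3,p,x^*)$ and the schedule. Its law is unchanged, yet $\tilde p\ne p$ almost surely. □

### C. The price of a disguise

Even a noncompliant disguise has limited effect on the result. Call an attack *coordinated* if all honest states converge almost surely to a common limit $\alpha$. A perfect disguise with $G[H]$ connected is always coordinated, since each honest state converges and each honest edge is used infinitely often.

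For every partition of $H$ into blocks $A$,
$$(\alpha-\bar\gamma_H)^2=\sum_A\frac{|A|}{h}\Big[(\alpha-\bar\gamma_A)^2-(\bar\gamma_A-\bar\gamma_H)^2\Big]. \tag{7}$$
For singleton blocks, the first term is the *square* of the temporal difference $x_i[\infty]-x_i[0]$ used in [2]. The attackers cannot affect the second term. Local statistics thus determine a global quantity, much as in Chow's theorem on threshold functions [15].

For a quantitative version, take $K$ instances with inputs $\gamma_i[k]=\theta[k]+\xi_i[k]$, where the $\xi_i[k]$ are i.i.d. standard normal. The levels $\theta[k]$ are unknown, so we consider shift-invariant detectors. These use the *centered* record, in which a node subtracts its own input from every value of that instance.

An attack is *$\kappa$-stealthy* if, at every honest node, the $K$ centered records have Kullback–Leibler divergence at most $\kappa$ from their attack-free law. Let $\rho\ge1$ solve $\rho-1-\ln\rho=2\kappa/K$. Define
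$$\mathrm{MSE}=\frac1K\sum_k\mathbb E\big(\alpha[k]-\bar\gamma_H[k]\big)^2,\qquad F(q)=\frac1h-\frac1n+(\rho-1)\Big(\frac qh-\frac1n\Big).$$
Let $G[H]$ have components $H_1,\dots,H_r$, of sizes $h_1,\dots,h_r$.

**Proposition 4** *With hidden or visible traffic:*

*(a) For any inputs of finite variance, a coordinated perfect disguise has the attack-free value of $\mathbb E(\alpha-\bar\gamma_H)^2$.*

*(b) In the Gaussian model, every coordinated $\kappa$-stealthy attack has $\mathrm{MSE}\le F(h)$. If each component contains exactly one node of $\partial S$, then $\mathrm{MSE}\le F(r)$.*

*(c) In the Gaussian model, if the components have equal sizes or $\rho\le1+2/h$, some coordinated $\kappa$-stealthy attack has $\mathrm{MSE}=F(r)$.*

*Parts (a) and (b) also hold for attackers who foresee the whole schedule.*

*Proof of Proposition 4.* Part (a) follows from (7) with singleton blocks.

(b) Suppose some honest node can compute $X=(\alpha[k]-\bar\gamma_A[k])_{k\le K}$ from its centered records. Without an attack, $X\sim\mathcal N(0,\nu I)$ with $\nu=1/|A|-1/n$. Data processing and the Donsker–Varadhan inequality give, for $0<\beta<1$,
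$$\frac{\beta}{2\nu}\,\mathbb E\|X\|^2\le\kappa-\frac K2\ln(1-\beta).$$
Taking $\beta=1-1/\rho$ yields $\mathbb E\|X\|^2\le K\rho\nu$, as in [12, Lemma 5]. The case $\kappa=0$ is immediate. If this bound holds for all $q$ blocks of a partition, (7) gives
$$\mathrm{MSE}\le\rho\Big(\frac qh-\frac1n\Big)-\frac{q-1}h=F(q).$$

Singletons always qualify. A component $H_c$ with only one node $i\in\partial S$ also qualifies. Honest exchanges conserve its sum, so $h_c(\alpha-\bar\gamma_{H_c})=\sum_t(m_t-y_t)/2$, summed over the exchanges of $i$ with $S$.

(c) Treat the instances independently. Put $\varepsilon=\rho-1$ and $a_c=\frac\varepsilon2(r/h-1/h_c)$, so that $\sum_ch_ca_c=0$. The attackers choose the target
$$\alpha=\bar\gamma_H+Z,\qquad Z=\sum_ch_ca_c\bar\gamma_{H_c}+\zeta,$$
where $\zeta$ is independent centered Gaussian noise making $\operatorname{Var}Z=F(r)$.

This is possible because the sum has variance $\frac{\varepsilon^2}4\big(\sum_c1/h_c-r^2/h\big)$. For equal sizes this is zero. Otherwise $r\ge2$ and $\varepsilon\le2/h$, so it is at most $\varepsilon^2r/4\le\varepsilon(r-1)/h\le F(r)$.

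Since $\operatorname{Cov}(Z,\bar\gamma_{H_c})=a_c$ and $\operatorname{Cov}(Z,\bar\gamma_H)=0$,
$$\operatorname{Var}(\alpha-\bar\gamma_{H_c})=F(r)+\frac1{h_c}-\frac1h-2a_c=\rho\Big(\frac1{h_c}-\frac1n\Big). \tag{8}$$

For each $c$, the attackers simulate $V\setminus H_c$ on the true schedule. The simulated inputs are fresh standard normals, all shifted by one constant so that, together with the inputs in $H_c$, they average to $\alpha$. Every component then converges to $\alpha$.

The centered records in $H_c$ are a fixed function of four objects: the schedule, the inputs inside $H_c$ minus their mean, the inputs outside $H_c$ minus their mean, and $\alpha-\bar\gamma_{H_c}$. These are independent both in the simulation and in an attack-free run. Only the law of the last differs, as in (8). The divergence over $K$ instances is therefore at most $\frac K2(\rho-1-\ln\rho)=\kappa$. □

## IV. Numerical Examples

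The following values are computed exactly from the formulas above.

First take the nine-node Manhattan network of [2], with one attacker and inputs uniform on $[-0.5,1.5]$. The guarantees of [2] require the target and the inputs to have different means. The squared temporal difference removes this requirement. Its attack-free mean is $8/27$, while every target chosen independently of the inputs gives at least $9/27$. On a larger grid with visible traffic, Remark 2 applies to an attacker surrounded by eight honest nodes, with constants independent of the size of the grid.

Next take any tree on 101 nodes, in the Gaussian model, with one attacker of degree $r$. Let $K=1000$ and $\rho=1.01$, so that $\kappa\approx0.025$. By Pinsker's inequality, no shift-invariant test at a node has a detection rate more than $0.12$ above its false alarm rate. Proposition 4 shows that the largest root mean square error of a coordinated attack is exactly $\sqrt r/100$. This is $0.01$ for a leaf and $0.1$ for the center of a star, against about $0.00995$ without an attack.

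In summary, when the honest nodes are connected and the schedule is visible and unpredictable, insiders can look honest to each neighbor only by following the protocol. Two questions remain open. One is whether the constant in Proposition 2 can be made polynomial in $n$, $T$ and $1/\min_e\pi_e$. The other is whether hidden traffic admits a noncompliant perfect disguise, with $G[H]$ connected, by an attacker who sees only its own exchanges. The attacker in Proposition 3(ii) uses more information than that.
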